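# Every Attention Head Costs a Factor of $d$ in Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurate a black-box oracle must be for a softmax attention layer to be learnable from queries with bounded tokens. For one head of width $d$, Bhattamishra et al. (2026) show that an inverse-polynomial tolerance suffices. We determine the optimal power of $d$ for every fixed number of heads $H$. Up to logarithmic factors, the largest tolerance at which polynomially many queries learn the layer to uniform error $\varepsilon$ is $\varepsilon d^{-H}$ for adaptive learners and $\varepsilon d^{-2H+1/2}$ for non-adaptive learners. For recovering the parameters of well-separated heads, the threshold is $\min\{d^{-H},\varepsilon/d\}$, and a polynomial-time algorithm attains it with $O(d^2)$ queries. The lower bounds are unconditional, use rank-one heads, and allow queries of any length. When $H$ grows with $d$, even constant accuracy can require $\exp(d^{\Omega(1)})$ queries unless the answers have $\Omega(H\log d)$ correct bits.

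## 1 Introduction

An attention layer can be extracted from its exact outputs. Bhattamishra et al. (2026) recover one head with $O(d^2)$ value queries, and Kim and Kim (2026) recover $H$ heads with $O(Hd^2)$. In terms of queries, additional heads are cheap.

The provider of a model may, however, perturb its outputs. For one head with bounded weights, Theorem 6.1 of Bhattamishra et al. tolerates errors of order $\mu\varepsilon/d$, where $\mu$ is the smallest magnitude of a nonzero entry of the value vector. We determine how far this guarantee can be improved, and what happens to it as heads are added.

**Problem.** The target is a sum of $H$ attention heads with bounded weights. The learner submits sequences of any length, with tokens in the unit ball, and receives the output up to an additive error $\tau$. We seek the largest $\tau$ at which polynomially many queries give accuracy $\varepsilon$.

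**Contributions.** The table shows the thresholds for fixed $H$ and small $\varepsilon$, omitting constants and logarithms. All entries but the last have matching upper and lower bounds.

| Goal | Adaptive queries | Non-adaptive queries |
|---|---|---|
| The function, for every target | $\varepsilon d^{-H}$ | $\varepsilon d^{-2H+1/2}$ |
| The parameters, for separated heads | $\min\{d^{-H},\varepsilon/d\}$ | at most $\min\{d^{-2H+1/2},\varepsilon d^{-3/2}\}$ |

**(i) Lower bounds.** We construct $H$ separated heads whose nonlinear parts nearly cancel on every sequence that is not aligned with a hidden direction (Section 4). In particular, no tolerance that is inverse polynomial in $d$, $H$, $1/\varepsilon$ and the weight norms suffices for efficient multi-head learning.

**(ii) Matching upper bounds.** The exponents $H$ and $2H-\frac12$ are attained without any separation assumption (Section 5). Adaptivity thus nearly halves the number of digits needed. For adaptive learners we also find the trade-off between tolerance and superpolynomial query budgets.

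**(iii) Efficient parameter recovery.** Separated heads can be recovered at the optimal tolerance in polynomial time (Section 6). For $H=1$ this replaces the margin $\mu$ by a lower bound on the norm of the value vector, which gains a factor of at least $\sqrt d$ for dense vectors.

One fact explains both exponents. An $H$-head layer is stably encoded by a rational function of degree $2H$ in $2d$ variables, and each degree costs a factor $\sqrt d$. A non-adaptive learner pays for the degree $4H-1$ of the numerator of a difference of two such functions. An adaptive learner pays only for the degree of one.

## 2 Related Work

**Learning Attention with Queries.** The closest work to ours, besides Bhattamishra et al. (2026), is Kim and Kim (2026). They introduced the repeated-token probes that we use in Lemma 5.3. Their non-adaptive algorithm is stable with a constant that depends on the target and on the queries, and they show that distinctness of the heads alone does not bound this constant. Our lower bounds apply to every algorithm and to heads with constant separation. Zhang et al. (2026) give spectral-gap error bounds for heads in orthogonal subspaces. To our knowledge, the optimal dependence of the tolerance on $d$ was not known for any $H$.

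**Learning from Inexact Evaluations.** Hiding a random direction behind a function that is flat at the origin is a standard argument for ridge functions (Mayer et al., 2015). Zaitseva et al. (2021) discuss this obstacle for analytic profiles and learn them from quasi-polynomially small errors. Moment matching is also standard in statistical query lower bounds (Diakonikolas et al., 2017). Grohs and Trödler (2026) prove finite-precision lower bounds for tanh networks. For attention, a single query can contain tokens in every direction, so the usual union bound over query points is unavailable.

Our upper bounds use the determinant argument behind the eluder dimension (Russo and Van Roy, 2013) and the tensor-power device of Barvinok (2003). Finding a relevant subspace from sampled gradients appears in Fornasier et al. (2012), and growing one iteratively in Diakonikolas et al. (2025).

## 3 Definitions

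**Model class.** For a sequence $X=(x_1,\dots,x_N)$ in $\mathbb R^d$, one head computes
$$f_{W,v}(X)=\frac{\sum_i e^{x_i^\top Wx_N}\,v^\top x_i}{\sum_i e^{x_i^\top Wx_N}}.$$
For $B\ge1$, the class $\mathrm{Att}(d,H,B)$ consists of the sums $f=\sum_{h=1}^H f_{W_h,v_h}$ with $\|W_h\|_F\le B$ and $\|v_h\|\le1$. The target is *$\kappa$-separated* if $\|v_h\|\ge\kappa$ for all $h$ and $\|W_h-W_{h'}\|_{\rm op}\ge\kappa$ for all $h\ne h'$.

**Oracle.** Let $\mathcal X$ be the set of finite sequences with all $\|x_i\|\le1$, and let $\|f\|_\infty=\sup_{\mathcal X}|f|$. A *$\tau$-oracle* for $f$ is any function on $\mathcal X$ that is everywhere within $\tau$ of $f$. The probes in both of the algorithms mentioned in Section 1 have tokens of norm $O(1)$. Some such bound is necessary for the question to be meaningful (see the remark after Lemma 5.3).

**Learning objective.** Let $\varepsilon\in(0,1)$. To *learn the function* is to output any $\hat f$ with $\|\hat f-f\|_\infty\le\varepsilon$. To *recover the parameters* is to output heads with $\|\hat W_h-W_h\|_F\le\varepsilon$ and $\|\hat v_h-v_h\|\le\varepsilon$, up to a permutation. A learner must succeed with probability at least $2/3$ for every target and every $\tau$-oracle. It is *non-adaptive* if its queries do not depend on the answers.

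## 4 Lower Bounds on the Tolerance

Consider learners that make at most $Q$ queries, with unlimited computation. Throughout this section, $d\ge2$ and
$$m=\lfloor d/2\rfloor,\qquad \delta=\frac{12\log(150Q)}{m},\qquad\text{and we assume } 4B\delta\le1.$$
For polynomial $Q$ we have $\delta=O(\log d/d)$. The constants $\gamma_n>0$ below are defined in Lemma A.1. They depend only on $n$ and $B$, and $\gamma_n\ge1/7$ when $B\ge12n$.

**Theorem 4.1.** *(a) If $\varepsilon\le\gamma_H/3$, learning the function for $\mathrm{Att}(d,H,B)$ requires*
$$\tau<\frac{15H}{\gamma_H}\,\varepsilon\,(2B\delta)^H.$$
*(b) Let $n=2H-1$. If $\varepsilon\le\gamma_n/3$, a non-adaptive learner requires*
$$\tau<\frac{15n}{\gamma_n}\,\varepsilon\,\sqrt\delta\,(2B\delta)^{n}.$$

**Theorem 4.2.** *Let $3\varepsilon\le\kappa\le1/(4H^2)$. Recovering the parameters of $\kappa$-separated targets requires*
$$\tau<\min\{5H(2B\delta)^H,\ 30\varepsilon\delta\}.$$
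*A non-adaptive learner requires $\tau<\min\{10H\sqrt\delta(2B\delta)^{2H-1},\ 30\varepsilon\delta^{3/2}\}$.*

The main point is that softmax averages over its input. A long sequence may contain tokens aligned with a hidden direction, but they carry too little weight to matter.

**Hiding a direction.** Let $a$ have independent uniform entries $\pm m^{-1/2}$ in the first $m$ coordinates and zeros elsewhere. Let $b$ be an independent vector of the same kind on the next $m$ coordinates. Call $X$ *blind to $a$* if
$$\frac1N\sum_i e^{r_i/\delta}\le\frac32,\qquad\text{where } r_i=\frac{(a^\top x_i)^2+(a^\top x_N)^2}{2}.$$
Blindness to $b$ is defined in the same way. Put
$$F_X(t)=f_{-taa^\top,\,b}(X),\qquad \beta^2=\frac1N\sum_i(b^\top x_i)^2\le1.$$

**Lemma 4.3.** *Fix $X\in\mathcal X$.*

1. *$X$ is blind to $a$ with probability at least $1-1/(100Q)$, and likewise for $b$.*
2. *If $X$ is blind to $b$, then $\beta\le\sqrt\delta$.*
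3. *If $X$ is blind to $a$ and $|t|\le B$, then $F_X(t)$ is within $5\beta(2\delta|t|)^n$ of its Taylor polynomial of degree $n-1$ at $0$.*

*Proof.* (1) For $\|x\|\le1$ and a standard Gaussian $Z$,
$$\mathbb E\,e^{m(a^\top x)^2/4}=\mathbb E\,e^{Z\sqrt{m/2}\,a^\top x}\le\mathbb E\,e^{Z^2/4}=\sqrt2.$$
By convexity, $Y=\frac1N\sum_ie^{mr_i/4}$ has mean at most $\sqrt2$. So $Y\le150Q$ except with probability $1/(100Q)$. In that case Jensen's inequality, with $L=3\log(150Q)$, gives $\frac1N\sum_ie^{r_i/\delta}\le Y^{1/L}\le e^{1/3}<3/2$.

(2) Since $e^s\ge1+s$, the numbers $r_i$ formed from $b$ have average at most $\delta/2$.

(3) Let $s_i=(a^\top x_i)(a^\top x_N)$, so that $|s_i|\le r_i$ and
$$F_X(t)=\frac{\frac1N\sum_i(b^\top x_i)e^{-ts_i}}{\frac1N\sum_ie^{-ts_i}}.$$
For complex $|t|\le1/(2\delta)$, the denominator is within $1/2$ of $1$. By Cauchy–Schwarz, the numerator has modulus at most $\beta\sqrt{3/2}$. Cauchy's estimate therefore bounds the $j$th Taylor coefficient by $2.5\beta(2\delta)^j$. Sum over $j\ge n$, using $2\delta|t|\le1/2$. ∎

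**Cancelling heads.** Lemma A.1 gives nodes $t_0,\dots,t_n\in[-1,1]$ and weights $c_k$ that annihilate all polynomials of degree less than $n$. One node, $t_{k_0}$, is zero. Define
$$G_n(X)=\sum_{k=0}^nc_kF_X(Bt_k).$$
This is a layer whose heads are $(-Bt_kaa^\top,\ c_kb)$. Since $\sum_k|c_k|=n$, Lemma 4.3 gives
$$|G_n(X)|\le5n\beta(2B\delta)^n\qquad\text{if $X$ is blind to $a$.}\tag{1}$$
On the input $X=(b,\sqrt\lambda\,a,\sqrt\lambda\,a)$ with $\lambda\in[0,1]$, we have $F_X(t)=e^{\lambda t}/(e^{\lambda t}+2)$. By the definition of $\gamma_n$,
$$\|G_n\|_\infty\ge\gamma_n.\tag{2}$$

*Proof of Theorem 4.1.* (a) Fix $b$, take $n=H$, and let $\theta=3\varepsilon/\gamma_H\le1$. Set
$$f_0=-\theta c_{k_0}f_{0,b},\qquad f_a=f_0+\theta G_H.$$
The head with zero score matrix cancels in $f_a$, so both functions lie in $\mathrm{Att}(d,H,B)$. By (2) they are at least $3\varepsilon$ apart. By (1), if $\tau$ is at least the stated bound, a valid oracle for $f_a$ answers $f_0(X)$ on blind inputs and $f_a(X)$ elsewhere.

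Run the learner against the exact oracle for $f_0$. Its queries are independent of $a$, so with probability at least $0.99$ they are all blind. The run against $f_a$ with the same random seed is then identical, and its output is wrong for one of the two targets. Averaged over $a$, the two success probabilities sum to at most $1.01<4/3$.

(b) Let $\theta=3\varepsilon/\gamma_n$. Split the $2H$ heads by the parity of $k$ to write $\theta G_n=f^+-f^-$, with $f^\pm\in\mathrm{Att}(d,H,B)$. The queries are independent of $(a,b)$, so with probability at least $0.98$ they are all blind to both. On such inputs (1) holds with $\beta\le\sqrt\delta$, and an oracle for $f^-$ may answer $f^+(X)$. Conclude as in (a). ∎

*Proof of Theorem 4.2.* Take $f_a$ as above with $\theta=1$. By Lemma A.1 it is $\kappa$-separated, and its score matrices have norm at least $4\kappa$.

Draw an independent copy $a'$ of $a$. The assumption $4B\delta\le1$ implies $m\ge240$, so Chebyshev's inequality gives $|a^\top a'|\le1/2$ with probability at least $0.98$. Every score matrix of $f_a$ is then at distance at least $4\kappa\sqrt{15/16}>2\varepsilon$ from every multiple of $a'a'^\top$. If $\tau\ge5H(2B\delta)^H$, the runs against $f_a$ and $f_{a'}$ both equal the run against $f_0$ with probability at least $0.98$. On average, the two success probabilities thus sum to at most $1.04$.

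For the second term, take $W_h=\frac{h-1}{H}bb^\top$ and $v_h=b$. Compare this target with the one in which $W_1=0$ is replaced by $-3\varepsilon aa^\top$. Both are $\kappa$-separated, and the new matrix is at distance at least $3\varepsilon$ from all the old ones. On blind inputs their outputs differ by $|F_X(3\varepsilon)-F_X(0)|\le30\beta\varepsilon\delta$. The argument for Theorem 4.1(a) applies.

For non-adaptive learners, use this last pair with random $b$, so that $\beta\le\sqrt\delta$. For the remaining term use $f^\pm$ with $\theta=1$, whose $2H$ score matrices are pairwise at least $\kappa\ge3\varepsilon$ apart. ∎

**Corollary 4.4.** *Let $d$ be sufficiently large, $H\le d^{1/3}$ and $B=12H$. Learning the function to accuracy $1/21$ at tolerance $d^{-H/4}$ requires more than $\exp(d^{1/3})$ queries.*

*Proof.* If $Q\le\exp(d^{1/3})$, then $H\delta=O(d^{-1/3})$. Since $\gamma_H\ge1/7$, Theorem 4.1(a) requires $\tau<5H(24H\delta)^H\le d^{-H/4}$. ∎

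**Discussion.** For $H=1$, Theorem 4.2 shows that the factor $\varepsilon/d$ of Bhattamishra et al. cannot be improved by more than a logarithm, even for rank-one $W$ and known $v$. For a flat value vector their tolerance is $\varepsilon d^{-3/2}$, which is the non-adaptive limit.

The choice of radius $1$ is inessential, because $f_{W,v}(\rho X)=\rho f_{\rho^2W,v}(X)$. If queries may have token norm $\rho\ge1$, both theorems hold with $\delta$ replaced by $\rho^2\delta$ and the bounds multiplied by $\rho$. In particular, the non-adaptive bounds apply to the algorithm of Kim and Kim.

## 5 Learning at the Optimal Tolerance

From now on, $C$ and $c$ denote positive constants that depend only on $H$ and $B$ and may change from line to line. The results of this section bound the number of queries, not the running time.

**Theorem 5.1.** *For every integer $1\le p\le d$, an adaptive learner learns the function for $\mathrm{Att}(d,H,B)$ at tolerance $c\,\varepsilon\,(p/d)^H$ with at most $(Cd)^{6Hp}\log(2/\varepsilon)$ queries.*

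**Theorem 5.2.** *A non-adaptive learner does so at tolerance $c\,\varepsilon\,d^{-2H+1/2}$ with at most $Cd^{4H-1}$ queries.*

### 5.1 Attention as a Rational Function

Let $\mathbb B$ be the unit ball of $\mathbb R^{2d}$. For $z=(u,q)$, define
$$\ell_h(z)=v_h^\top u,\qquad w_h(z)=\frac{u^\top W_hq}{4B},\qquad R_f=\sum_h\frac{\ell_h}{1-w_h}=\frac{U_f}{D_f},$$
where $D_f=\prod_h(1-w_h)$. Then $\deg U_f\le2H-1$ and $\deg D_f\le2H$. On $\mathbb B$ we have $|w_h|\le1/8$ and $2^{-H}\le D_f\le2^H$. The *moment* $P_j=\sum_h\ell_hw_h^j$ is the homogeneous part of $R_f$ of degree $2j+1$.

The next two lemmas show that the oracle gives access to $R_f$, and that $R_f$ determines $f$. Neither step loses a factor that depends on $d$ or on the separation of the heads.

**Lemma 5.3.** *For $z\in\mathbb B$, using $2H+1$ queries of length at most $2H+1$ and time $\mathrm{poly}(d,1/\tau)$, one can find $\hat\ell_h\in[-1,1]$ and $\hat w_h\in[-\frac18,\frac18]$ such that*
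$$\Big|\sum_h\hat\ell_h\psi(\hat w_h)-\sum_h\ell_h(z)\psi(w_h(z))\Big|\le C\tau\|\psi\|_{C^{2H}}$$
*for every smooth $\psi$ on $[-\frac18,\frac18]$. In particular, $R_f(z)$ and $P_0(z),\dots,P_{2H}(z)$ can be estimated within $C\tau$.*

*Proof.* For $k=1,\dots,2H$, let $X_k$ consist of the token $q/2+u/(2B)$ followed by $k$ copies of $q/2$. Let $X_0=(q/2)$. In head $h$, the first score of $X_k$ exceeds the others by $w_h$, so
$$2B\,\big(f(X_k)-f(X_0)\big)=\sum_h\ell_h\varphi_k(w_h),\qquad\varphi_k(w)=\frac{e^w}{e^w+k}.$$
The oracle gives these $2H$ numbers within $4B\tau$. A grid search over $2H$ real variables finds $(\hat\ell,\hat w)$ that match the observations within $5B\tau$. This proves the claim for $\psi=\varphi_k$.

For general $\psi$, let $\pi$ be the Hermite interpolant, of degree less than $2H$, of
$$y\mapsto y^{-1}\psi(\log y)\prod_{k=1}^{2H}(y+k)$$
at the $2H$ points $e^{w_h},e^{\hat w_h}$. Divided differences are bounded by derivatives. Hence Newton's formula bounds the coefficients of $\pi$ by $C\|\psi\|_{C^{2H}}$, however close the points are. Expanding $\pi(y)/\prod_k(y+k)$ in partial fractions gives $\psi=\sum_k\beta_k\varphi_k$ at all the points $w_h,\hat w_h$, with $|\beta_k|\le C\|\psi\|_{C^{2H}}$. The claim follows by linearity. ∎

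With unbounded tokens, replacing $(u,q)$ by $(\lambda u,q/\lambda)$ would preserve $w_h$ and multiply $\ell_h$ by $\lambda$. Any tolerance could then be scaled away.

**Lemma 5.4.** *For $f,g\in\mathrm{Att}(d,H,B)$, we have $\|f-g\|_\infty\le C\sup_{\mathbb B}|R_f-R_g|$.*

*Proof.* Let $\rho$ be the supremum. View $f-g$ as a layer with $2H$ heads $(W_h,v_h)$ and moments $P_j$. Lemma A.2(i), applied to $R_f(tz)$ and $R_g(tz)$, gives $|P_j|\le C\rho$ on $\mathbb B$.

Fix $X\in\mathcal X$ and put $\xi_h=W_hx_N$. The vectors $v_h,\xi_h$ span a space of dimension at most $4H$. On this space define $\Lambda(\xi)=\log\sum_ie^{x_i^\top\xi}$. Then
$$(f-g)(X)=\sum_hv_h^\top\nabla\Lambda(\xi_h).$$
A derivative of $\Lambda$ of order $j\ge1$ in unit directions is a joint cumulant of variables bounded by $1$. It is therefore bounded in terms of $j$ alone, for every length $N$.

Apply Theorem A.4 with each $\xi_h$ listed twice. We may replace $\Lambda$ in the display by a polynomial of degree less than $4H$ whose nonconstant coefficients are at most $C$ in magnitude. By polarisation, this polynomial is a constant plus at most $C$ terms $\beta(u^\top\xi)^{j+1}$, with $\|u\|\le1$ and $|\beta|\le C$. Each term contributes
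$$\beta(j+1)\sum_h(v_h^\top u)(u^\top W_hx_N)^j=2\beta(j+1)(16B)^jP_j(u/2,x_N/2),$$
which is at most $C\rho$ in magnitude. ∎

### 5.2 Non-adaptive Queries

*Proof of Theorem 5.2.* Let $k=4H-1$. Estimate $R_f$ at the points $\alpha/k$, where $\alpha\in\mathbb Z_{\ge0}^{2d}$ and $\sum_i\alpha_i\le k$. Output any $g$ in the class that agrees with the estimates within the error of Lemma 5.3.

The polynomial $U_fD_g-U_gD_f$ has degree at most $k$ and magnitude at most $C\tau$ at these points. Each of its monomials involves at most $k$ variables. Setting the other variables to zero and interpolating on the remaining lattice points bounds its coefficient by $C\tau$. Hence, on $\mathbb B$,
$$|R_f(z)-R_g(z)|\le C\tau\sum_{j\le k}\|z\|_1^j\le C\tau d^{k/2}.$$
Lemma 5.4 completes the proof. ∎

### 5.3 Adaptive Queries

The improvement comes from clearing only the denominator of the hypothesis. As $g$ varies, the functions $U_g-D_gR_f$ lie in one linear space of dimension $O(d^{2H})$. The learner does not know this space, but the analysis can use it, and loses only the square root of its dimension.

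*Proof of Theorem 5.1.* Let $\mathcal V$ be the set of $g$ in the class for which $R_g$ agrees with all estimates so far, within the error of Lemma 5.3. It always contains $f$. Let
$$\Delta=\max\{|R_g(z)-R_{g'}(z)|:\ g,g'\in\mathcal V,\ z\in\mathbb B\}.$$
If $\Delta\le c_0\varepsilon$, output any member of $\mathcal V$. This is correct by Lemma 5.4 for a suitable constant $c_0$. Otherwise, estimate $R_f$ at a maximising $z$ and repeat.

The quantity $\Delta$ starts below $C$ and never increases. It therefore suffices to bound the number $T$ of rounds with $\Delta\in(\rho,2\rho]$, for each of $C\log(2/\varepsilon)$ values $\rho\ge c_0\varepsilon$.

Let $z_1,\dots,z_T$ be the points chosen in those rounds. In round $t$, one of the two maximising models, $g_t$, has $|R_{g_t}-R_f|>\rho/2$ at $z_t$. The same difference is at most $2\rho$ everywhere, and at most $C\tau$ at $z_1,\dots,z_{t-1}$. Define
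$$E_t=\Big(\frac{2^{H+1}}{\rho}\,(U_{g_t}-D_{g_t}R_f)\Big)^p.$$
Then
$$|E_t(z_t)|\ge1,\qquad\sup_{\mathbb B}|E_t|\le C^p,\qquad|E_t(z_s)|\le(C\tau/\varepsilon)^p\quad(s<t).$$
Every $E_t$ lies in the span of the functions $R_f^{\,i}z^\alpha$ with $0\le i\le p$ and $|\alpha|\le2Hp$. This span has dimension at most
$$M=(p+1)\binom{2d+2Hp}{2Hp}\le(Cd/p)^{2Hp}.$$
If $\tau\le c\varepsilon(p/d)^H$, then $(C\tau/\varepsilon)^p\le(4M)^{-1/2}$. Lemma A.3 gives $T\le(4M)^3C^p\le(Cd)^{6Hp}$. ∎

**Discussion.** Taking $p=1$ matches Theorem 4.1(a) for polynomial budgets. More generally, fix $H$, $B$, a small $\varepsilon$ and $0<\alpha<1$. At tolerance $\varepsilon d^{-(1-\alpha)H}$, the two theorems place the logarithm of the optimal number of queries between $\Omega(d^\alpha)$ and $O(d^\alpha\log d)$.

## 6 Efficient Parameter Recovery

In this section, constants may also depend on $\kappa$. Running time counts operations on real numbers.

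**Theorem 6.1.** *Fix $H$, $B$ and $\kappa$. At tolerance $\tau=c\min\{d^{-H},\varepsilon/d\}$, a randomised algorithm recovers the parameters of every $\kappa$-separated target in time $\mathrm{poly}(d,1/\varepsilon)$. It makes $(2H+1)d^2+O(d)$ queries, each of length at most $2H+1$.*

At a random probe, the scores of all heads are nearly equal. The algorithm first spends $O(d)$ queries to find a probe at which they are well separated. It then reads off the parameters near that probe.

*Proof.* Write $R=R_f$, $\ell_h(z)=l_h^\top z$ and $w_h(z)=z^\top A_hz$, with $A_h$ symmetric. The matrix $\Gamma=\sum_h(l_hl_h^\top+A_h^2)$ has trace at most $2H$.

*(i) Estimating derivatives.* For $\|s\|\le1/2$ and $1\le k\le2H$, let $T=T_{s,k}$ be the symmetric tensor $\nabla^kR(s)/k!$. Define a positive semidefinite matrix $M_{s,k}$ by
$$y^\top M_{s,k}\,y=\|T(y,\cdot,\dots,\cdot)\|_F^2.$$
By the chain rule, $T$ is a sum of at most $C$ tensor products of the factors $l_h$, $A_hs$ and $A_h$, with bounded coefficients. Each factor has Frobenius norm at most $1$. Contracting one factor with $y$ gives norm at most $|l_h^\top y|$ or $\|A_hy\|$. Hence
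$$M_{s,k}\preceq C\,\Gamma.\tag{3}$$

For $\|y\|\le1/2$, estimate $R(s+ty)$ at the $4H$ points of Lemma A.2, and fit a member of the family $\mathcal R$ of that lemma by grid search. By Lemma A.2(i), this gives $T(y,\dots,y)$ within $C\tau$. Polarisation then gives $T(y_1,\dots,y_k)$ within $C\tau$, for any unit vectors $y_i$, from $O(1)$ queries.

Draw independent uniform vectors $\sigma_2,\dots,\sigma_k\in\{\pm1\}^{2d}$, and let $\zeta=T(\cdot,\sigma_2,\dots,\sigma_k)$. Estimating its coordinates takes $O(d)$ queries and gives
$$\|\hat\zeta-\zeta\|\le C\tau d^{k/2}\le C\tau d^H.$$
We have $\mathbb E\,\zeta\zeta^\top=M_{s,k}$. Bonami's inequality states that $\mathbb EY^4\le9^k(\mathbb EY^2)^2$ for a polynomial $Y$ of degree at most $k$ in independent signs. Applied to the coordinates of $\zeta$, it gives $\mathbb E\|\zeta\|^4\le9^k(\operatorname{tr}M_{s,k})^2\le C$. The average $\hat M_{s,k}$ of $\hat\zeta\hat\zeta^\top$ over $J$ independent draws therefore satisfies
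$$\mathbb E\|\hat M_{s,k}-M_{s,k}\|_F\le C(J^{-1/2}+\tau d^H).\tag{4}$$

*(ii) Finding a subspace.* Let $\eta>0$ be a small constant, to be fixed in (iii). Start with $S=\{0\}$. Take an $\eta$-net $\mathcal N$ of the ball of radius $1/2$ in $S$, and compute $\hat M_{s,k}$ for all $s\in\mathcal N$ and $k\le2H$. If some unit vector $y\perp S$ has $y^\top\hat M_{s,k}\,y>2\eta^2$, add $y$ to $S$ and repeat. Otherwise stop.

Suppose every estimate has error at most $\eta^2$. By (3), each added vector has $y^\top\Gamma y\ge c\eta^2$. These vectors are orthonormal, so there are at most $C/\eta^2$ of them. We abort if this number is exceeded. The total number of matrices estimated is thus bounded independently of $d$. By (4) and Markov's inequality, the supposition holds with probability at least $0.9$ when $J$ is a large constant and $\tau d^H$ is below a small constant. This phase uses $O(d)$ queries.

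At termination, $|T_{s,k}(y,\dots,y)|\le2\eta$ for all $s\in\mathcal N$, $k\le2H$ and $y\perp S$ with $\|y\|\le1$. Lemma A.2(ii) gives $|R(s+y)-R(s)|\le C\eta$. Let $\Pi$ be the orthogonal projection onto $S$. Since $R$ is $C$-Lipschitz on $\mathbb B$, we obtain $|R(z)-R(\Pi z)|\le C\eta$ for $\|z\|\le1/2$. Lemma A.2(i), applied to $R(tz)$ and $R(t\Pi z)$, now gives
$$|P_j(z)-P_j(\Pi z)|\le C\eta\qquad(\|z\|\le1/2).\tag{5}$$
The constant in (5) does not depend on $\eta$ or on $\dim S$.

*(iii) Separating the heads.* The Vandermonde factorisation of a Hankel matrix gives
$$\Phi:=\det(P_{i+j})_{0\le i,j<H}=\prod_h\ell_h\prod_{h<h'}(w_h-w_{h'})^2.$$
By separation, each of these $H^2$ factors has magnitude at least $\kappa/(32B)$ at some point of norm at most $1/2$. Restrict to the span of those points. For polynomials of bounded degree in a bounded number of variables, compactness shows that the supremum norm of a product is at least a constant times the product of the supremum norms. Thus $\max_{\|z\|\le1/2}|\Phi(z)|\ge2c_1$, where $c_1>0$ depends only on $H$, $B$ and $\kappa$.

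By (5) and the Lipschitz continuity of $\Phi$, a small enough $\eta$ ensures that $|\Phi|\ge3c_1/2$ somewhere on $\mathcal N$. Estimate $\Phi$ on $\mathcal N$ by Lemma 5.3, and let $z^*$ maximise the magnitude of the estimate. Then $|\Phi(z^*)|\ge c_1$.

Every factor of $\Phi$ is $1$-Lipschitz and bounded by $1$ on $\mathbb B$. So, whenever $\|z-z^*\|\le c_1/4$,
$$|\ell_h(z)|\ge c_1/2,\qquad|w_h(z)-w_{h'}(z)|\ge c_1/2\quad(h\ne h').\tag{6}$$
In particular, the order of the $w_h(z)$ is constant on this ball.

*(iv) Reading the parameters.* Apply Lemma 5.3 at a point of this ball. The test function
$$\psi(w)=\prod_{h'\ne h}(w-w_{h'})\prod_i(w-\hat w_i),$$
together with (6), gives $\prod_i|w_h-\hat w_i|\le C\tau$. For small $\tau$, each $w_h$ is therefore within $c_1/8$ of some $\hat w_i$. By (6) this matching is an order-preserving bijection, so sorting labels the heads consistently across the ball.

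The unmatched factors in the product are at least $c_1/4$, which gives $|\hat w_h-w_h|\le C\tau$. Taking $\psi$ to be the Lagrange polynomial of $w_h$ for the nodes $w_1,\dots,w_H$ then gives $|\hat\ell_h-\ell_h|\le C\tau$.

Do this at $z_{ij}=z^*+r(e_i,e_j)$ for $0\le i,j\le d$, where $e_0=0$ and $r=c_1/8$. For $i,j\ge1$,
$$w_h(z_{ij})-w_h(z_{i0})-w_h(z_{0j})+w_h(z_{00})=\frac{r^2(W_h)_{ij}}{4B},\qquad \ell_h(z_{i0})-\ell_h(z_{00})=r(v_h)_i.$$
Every entry is recovered within $C\tau$, so the error in norm is at most $C\tau d\le\varepsilon$. This phase uses $(2H+1)(d+1)^2$ queries. ∎

**Discussion.** For separated heads, the tolerance $d^{-H}$ is needed only to locate them. After that, accuracy $\varepsilon$ costs a tolerance of $\varepsilon/d$, as it does for a single head. We have not optimised the dependence of the constants on $H$, $B$ and $\kappa$. It remains open whether the tolerance of Theorem 5.1 can be reached in polynomial time without separation.

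## Impact Statement

These results quantify how much output perturbation can prevent the extraction of an attention layer. The lower bounds concern worst-case targets and worst-case errors. They do not certify that a particular trained model is protected, or that rounding its outputs is enough.

## References

- A. Barvinok. Approximating a norm by a polynomial. *Geometric Aspects of Functional Analysis*, 2003.
- S. Bhattamishra, K. Shah, M. Hahn, V. Kanade. Provably learning attention with queries. *ICML*, 2026. arXiv:2601.16873.
- I. Diakonikolas, G. Iakovidis, D. Kane, L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475, 2025.
- I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- M. Fornasier, K. Schnass, J. Vybíral. Learning functions of few arbitrary linear parameters in high dimensions. *Found. Comput. Math.*, 2012.
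- P. Grohs, M. Trödler. Limitations of learning tanh neural networks with finite precision. arXiv:2606.11104, 2026.
- P. Kergin. A natural interpolation of $C^K$ functions. *J. Approx. Theory*, 1980.
- S. Kim, I. Kim. Provably learning multi-head attention with queries. arXiv:2608.03294, 2026.
- S. Mayer, T. Ullrich, J. Vybíral. Entropy and sampling numbers of classes of ridge functions. *Constr. Approx.*, 2015.
- C. Micchelli. A constructive approach to Kergin interpolation in $\mathbb R^k$. *Rocky Mountain J. Math.*, 1980.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.
- T. Zaitseva, Y. Malykhin, K. Ryutin. Recovery of regular ridge functions on the ball. arXiv:2102.13203, 2021.
- Y. Zhang, Y. Zhu, Y. Yang, P. He. Exact Hessian-commutant learning of orthogonal multi-head softmax attention. arXiv:2612.11244, 2026.

## A Technical Tools

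For $n\ge1$, let $k_0=\lfloor n/2\rfloor$ and
$$t_k=\tfrac12\Big(\cos\frac{k\pi}n-\cos\frac{k_0\pi}n\Big),\qquad 0\le k\le n.$$
Let $c_k=(-1)^k$, halved for $k\in\{0,n\}$. With $\varphi(t)=e^t/(e^t+2)$, define
$$\gamma_n=\max_{0\le s\le B}\Big|\sum_kc_k\varphi(st_k)\Big|.$$

**Lemma A.1.** *The nodes $t_k$ are at least $1/n^2$ apart, and $\sum_kc_kt_k^j=0$ for $0\le j<n$. Moreover $\gamma_n>0$, and $\gamma_n\ge1/7$ if $B\ge12n$.*

*Proof.* Consecutive nodes differ by at least $\sin^2(\pi/2n)\ge1/n^2$. Discrete cosine orthogonality gives $\sum_kc_k\cos(jk\pi/n)=0$ for $0\le j<n$. The Chebyshev polynomials of degree less than $n$ span all polynomials of that degree, so the moments vanish.

As $s\to\infty$, the sum defining $\gamma_n$ tends to $\sum_{k<k_0}c_k+c_{k_0}/3=\pm1/6$. It is real analytic in $s$, so it cannot vanish identically on $[0,B]$. Finally,
$$|t_k|=\sin\frac{(k+k_0)\pi}{2n}\,\sin\frac{|k-k_0|\pi}{2n}\ge\frac{|k-k_0|}{2n},$$
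and $|\varphi(t)-\mathbf 1_{t>0}|\le2e^{-|t|}$ for $t\ne0$. At $s=12n$, the sum is therefore within $4/(e^6-1)<1/42$ of its limit. ∎

Let $\mathcal R$ be the family of functions $\sum_{h=1}^H\lambda_h(t)/(1-\omega_h(t))$ in which $\lambda_h$ and $\omega_h$ are real polynomials of degree at most $1$ and $2$, whose absolute coefficients sum to at most $2$ and $1/2$ respectively. It contains $t\mapsto R_f(s+ty)$ for all $s,y\in\mathbb B$.

**Lemma A.2.** *Let $F,F_1,F_2\in\mathcal R$.*

*(i) Every Taylor coefficient of $F_1-F_2$ at $0$ has magnitude at most $C\max_{1\le i\le4H}|(F_1-F_2)(i/4H)|$.*

*(ii) $|F(1)-F(0)|\le C\max_{1\le k\le2H}|F^{(k)}(0)|/k!$.*

*Proof.* The denominator $D=\prod_h(1-\omega_h)$ of a member of $\mathcal R$ satisfies $2^{-H}\le|D|\le2^H$ on the complex unit disc.

(i) The function $D_1D_2(F_1-F_2)$ is a polynomial of degree less than $4H$. Lagrange interpolation bounds it on the disc by $C$ times its values at the $4H$ points. Divide by $D_1D_2$ and apply Cauchy's estimate.

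(ii) The function $D\,(F-F(0))$ is a polynomial of degree at most $2H$. Its coefficients are bounded linear combinations of the Taylor coefficients of $F$ of orders $1,\dots,2H$. Evaluate it at $t=1$. ∎

**Lemma A.3.** *Let $E_1,\dots,E_T$ lie in a space of continuous functions on $\mathbb B$ of dimension at most $M$. Suppose that $\sup|E_t|\le A$, that $|E_t(z_t)|\ge1$, and that $|E_t(z_s)|\le(4M)^{-1/2}$ for $s<t$. Then $T\le(4M)^3A$.*

*Proof.* Choose interpolation points that maximise the absolute determinant of the evaluation matrix of a basis. By Cramer's rule, the corresponding Lagrange basis functions are bounded by $1$. In this basis, $E_t(z)=\theta_t^\top\phi(z)$ with $\|\phi(z)\|^2\le M$ and $\|\theta_t\|^2\le MA^2$.

Put $K=4M$, $\lambda=1/(KMA^2)$ and $\Sigma_t=\lambda I+\sum_{s\le t}\phi(z_s)\phi(z_s)^\top$. Then $\theta_t^\top\Sigma_{t-1}\theta_t\le t/K$, so Cauchy–Schwarz gives $\phi(z_t)^\top\Sigma_{t-1}^{-1}\phi(z_t)\ge K/t$. By the rank-one determinant formula,
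$$\Big(\frac TK\Big)^{K}\le\binom{T+K}{K}=\prod_{t\le T}\Big(1+\frac Kt\Big)\le\frac{\det\Sigma_T}{\det\Sigma_0}\le\Big(1+\frac{TM}\lambda\Big)^M\le(TK^3A^2)^M.$$
Taking $M$th roots gives $T^3\le K^7A^2$. Since $A\ge1$, the claim follows. ∎

**Theorem A.4** (Kergin, 1980; Micchelli, 1980). *Let $\Lambda$ be a smooth function on a Euclidean space, and let $\xi_0,\dots,\xi_n$ be points, not necessarily distinct. Define*
$$K(\xi)=\sum_{j=0}^n\int_{\Delta_j}\nabla^j\Lambda\Big(\sum_{i=0}^j\lambda_i\xi_i\Big)[\xi-\xi_0,\dots,\xi-\xi_{j-1}]\,d\lambda,$$
*where $\Delta_j$ is the probability simplex on $j+1$ points with uniform measure of mass $1/j!$. The polynomial $K$ has degree at most $n$ and agrees with $\Lambda$ at every listed point. Its gradient agrees with $\nabla\Lambda$ at every point listed at least twice.*
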